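\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SFF}{\mathrm{SFF}}
\newcommand{\LSFF}{\mathrm{LSFF}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{The Loschmidt Spectral Form Factor of Multilayer Dual-Unitary Circuits up to Times Linear in the System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winer and Swingle predicted that the spectral covariance of two chaotic systems differing by a local defect is the random matrix ramp times an exponential, with the rate of the Loschmidt echo. We settle this prediction for interacting dual-unitary Floquet chains with arbitrarily weak on-site disorder, no time reversal symmetry, and enough layers per period. Ten layers suffice for every local dimension, including qubits. For a chain of length $L$, any fixed pair of defects and all times $T\le cL$, the Loschmidt spectral form factor equals $T\Tr\cE^T$ up to an error exponentially small in $T$. Here $\cE$ is a finite matrix that also generates the echo. The two rates agree for weak perturbations of a defect that relaxes to infinite temperature, and they can differ for strong ones. For $1\ll T\ll L$, two relaxing defects give asymptotically independent Gaussian traces unless the circuits are locally conjugate up to a phase. The main step is a spectral gap for the spatial transfer matrix that is uniform in the time and in the order of the moment. It also proves the ordinary ramp for these chains up to times linear in $L$.
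\end{abstract}

\section{Introduction}

For an ensemble of Floquet operators $U$, spectral correlations are measured by the Spectral Form Factor (SFF),
\begin{equation}
 \SFF(T)=\overline{|\tr U^T|^2},
\end{equation}
with an overline for the disorder average. Random unitary matrices give the ramp $\SFF(T)=T$. For two correlated operators $U_1,U_2$, write $Z_a(T)=\tr U_a^T$. The Loschmidt SFF (LSFF) of Winer and Swingle \cite{WS} and the infinite temperature echo amplitude are
\begin{equation}
 \LSFF(T)=\overline{Z_1(T)Z_2(T)^*},\qquad M(T)=\frac{\tr(U_1^TU_2^{-T})}{\tr 1}.
\end{equation}
Using a cumulant expansion, they argued that in a chaotic system
\begin{equation}\label{eq:prediction}
 \LSFF(T)\approx Te^{i\lambda T},\qquad M(T)\approx e^{i\lambda T}
\end{equation}
with one complex rate $\lambda$. It would follow that a single defect erases spectral correlations at a rate independent of the system size.

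The purpose of this paper is to prove a precise form of \eqref{eq:prediction} in a spin chain with local interactions and fixed local dimension. Since \eqref{eq:prediction} contains the ramp, the natural setting is that of dual-unitary circuits, where Bertini, Kos and Prosen established the ramp \cite{BKP18,BKP21}. Their theorems send the length $L$ to infinity at fixed $T$, and give no range of times for a finite chain. What is missing is control of the gap of the spatial transfer matrix as $T$ grows.

We prove that this gap stays open, for every moment at once, under the assumptions (H1)--(H3) below. They ask for interacting gates, on-site disorder with a density, and enough layers in one period. With $q$ the local dimension and $k$ the number of layers, one consequence is
\begin{equation}\label{eq:ramp}
 |\SFF(T)-T|\le q^{2kT}e^{-\gamma L},
\end{equation}
where $\gamma>0$ depends on neither $T$ nor $L$. Under the same assumptions we obtain three further results.
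\begin{itemize}
\item For any local defects, dual-unitary or not, a single finite matrix determines both the LSFF and the echo for $T\le cL$ (Theorem~\ref{thm:main}). This gives \eqref{eq:prediction}, with the golden rule rate, for weak perturbations of a relaxing defect (Corollary~\ref{cor:weak}).
\item Joint moments of the traces are Gaussian up to exponentially small errors, as long as the times involved add up to at most a constant times $L$ (Theorem~\ref{thm:moments}).
\item Two relaxing defects either give the same spectrum up to a rotation, or give traces that become independent for $1\ll T\ll L$ (Corollary~\ref{cor:dichotomy}).
\end{itemize}

The next two subsections define the model and discuss earlier work. Section~\ref{sec:formula} states the gap theorem and derives the results above from it. Section~\ref{sec:gap} proves the gap theorem, using an algebraic statement proved in Appendix~\ref{app:generation}. Section~\ref{sec:conclusion} lists what remains open.

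\subsection{Dual-Unitary Circuits and Defects}

Consider a ring of $L\ge4$ sites, each with Hilbert space $\mathbb C^q$, $q\ge2$. One period of the drive consists of $k$ brickwork layers. Both $L$ and $k$ are even, and
\begin{equation}
 U=U^{(k)}\cdots U^{(1)},\qquad
 U^{(j)}=\Big(\prod_{x\equiv j\ (\mathrm{mod}\ 2)}V_{x,x+1}\Big)\Big(\bigotimes_x u_{x,j}\Big).
\end{equation}
Here $V$ is a fixed two-site unitary, and its dual $\tilde V$ is defined by $\langle ii'|\tilde V|jj'\rangle=\langle i'j'|V|ij\rangle$. The rotations $u_{x,j}$ are drawn once and repeated in every period. We assume the following throughout.
\begin{itemize}
\item[(H1)] $\tilde V$ is unitary, and $V$ is not of the form $(u\otimes u')\,\mathrm{SWAP}$.
\item[(H2)] The $u_{x,j}\in\SU(q)$ are independent, with a common law $\mu$ that has a density with respect to Haar measure.
\item[(H3)] $k=k_1+k_2+k_3$ for integers with $q^{k_i}\ge8$.
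\end{itemize}
A qubit example of (H1) is $V=\mathrm{SWAP}\,e^{iJ\sigma^z\otimes\sigma^z}$ with $J\notin\frac\pi2\mathbb Z$. The density in (H2) may be supported arbitrarily close to the identity. Condition (H3) means $k\ge10$ for $q=2$, $k\ge6$ for $3\le q\le7$, and $k\ge4$ for $q\ge8$. We set
\[
 Q=q^k\ge512 .
\]
A phase in $V$ affects none of our statements, so we take $\det\tilde V=1$.

A \emph{defect} on the window $\{1,\dots,\ell\}$ is any list of $k$ non-random unitaries $D_1,\dots,D_k$ on $(\mathbb C^q)^{\otimes\ell}$. To insert it, delete the gates $V_{x,x+1}$ with $1\le x<\ell$, and in layer $j$ replace $u_{1,j}\otimes\dots\otimes u_{\ell,j}$ by $D_j$. We write $U_a$ for the circuit with defect $(D_{a,j})_j$. All the $U_a$ share the disorder outside the window. The original circuit, conditioned on its disorder inside the window, is a special case.

Layer $j$ couples site $1$ to the outside if $j$ is even, and couples site $\ell$ to the outside if $j\equiv\ell$ mod $2$. Let $\Delta_j$ apply the map $X\mapsto q^{-1}1_x\otimes\tr_xX$ at each site $x$ coupled in this way. On operators in the window, define
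\begin{equation}\label{eq:channel}
 \cE_{ab}=\cE^{(k)}_{ab}\circ\dots\circ\cE^{(1)}_{ab},\qquad
 \cE^{(j)}_{ab}(X)=\Delta_j\big(D_{a,j}XD_{b,j}^\dagger\big).
\end{equation}
We write $\Tr$ for the trace of such a map and $\langle X\rangle=q^{-\ell}\tr X$. In the Hilbert--Schmidt inner product, $\cE_{ab}$ is a product of unitaries and orthogonal projections. Hence $|\Tr\cE_{ab}^T|\le q^{2\ell}$.

We call defect $a$ \emph{relaxing} if $\cE_{aa}^T(X)\to\langle X\rangle1$ for every $X$ as $T\to\infty$. This is an open condition. It holds for every one-site defect. It also holds for a window filled with the bulk gates, because dual-unitary correlations vanish inside the light cone \cite{BKP19}.

\subsection{Motivation and Earlier Work}

For random matrices, the response of the spectrum to a perturbation is well understood, both for extended perturbations \cite{SA} and for those of finite rank \cite{SMS}. There are also rigorous decorrelation theorems for Wigner matrices \cite{CES}. These ensembles have no spatial structure. A chain has only $O(L)$ random parameters for its $q^L$ levels, and a one-site defect has rank of order $q^L$.

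For local circuits, the ramp has been derived as $q\to\infty$ \cite{CDC}, and proved for dual-unitary qubit circuits as $L\to\infty$ at fixed $T$ \cite{BKP18,BKP21}. The latter result underlies a recent construction of a local Hamiltonian with a ramp \cite{Ippoliti}. Numerical data in \cite{BKP18} suggest that the transfer matrix gap has a positive limit at large $T$. Higher moments were studied for the kicked Ising chain in \cite{FBP}, through lower bounds and numerics. We know of no earlier proof, for an interacting chain with fixed $q$, of a uniform gap, of the ramp at times proportional to $L$, or of \eqref{eq:prediction}. Our assumption (H3) excludes the two-layer qubit circuits of \cite{BKP21}.

Several ingredients come from elsewhere. The exchange of space and time follows \cite{BKP18,BKP21}. The fact that a dual-unitary bath has no memory is known \cite{LSA}. Obtaining a gap from the angles between three subgroups is a method for proving Kazhdan's property (T) \cite{DJ,EJ}. Angles between overlapping unitary groups were bounded in \cite{BHH,SHH} for moments of restricted order. Gaps independent of the order, for random circuits without translation symmetry, are the subject of \cite{Chen,BH}, and Casimir operators were used to bound gaps in \cite{HLT}. The angle estimate we need must hold in every representation, and we prove it directly in Lemma~\ref{lem:glue}.

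\section{A Formula for the Loschmidt Spectral Form Factor}\label{sec:formula}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). There is $c>0$, depending only on $q,k,V,\mu$, such that for every $\ell\ge1$, every pair of defects and all $1\le T\le c(L-\ell)$,
\begin{equation}\label{eq:main}
 \big|\LSFF(T)-T\Tr\cE_{12}^T\big|\le4q^{2\ell}\,T\,Q^{-T/2}.
\end{equation}
In the same range, $M(T)=\langle\cE_{12}^T(1)\rangle$ for every realization of the disorder.
\end{theorem}

Thus $\LSFF(T)/T$ is a trace of $\cE_{12}^T$, and the echo is one of its matrix elements.

\subsection{Exchanging Space and Time}

The trace $\tr U^T$ is a tensor network on a torus. Label by $(x,\tau)$, with $\tau\in\mathbb Z_{kT}$, the wire at site $x$ that enters the gate of layer $\tau$. This wire carries $u_{x,\tau}$, with $\tau$ read modulo $k$. One of its ends is attached to a gate on the bond $(x-1,x)$ and the other to a gate on the bond $(x,x+1)$. Reading the network from left to right gives
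\begin{equation}\label{eq:dual}
 \tr U^T=\tr(W_1\cdots W_L),\qquad W_x=R_xS_x,
\end{equation}
where the operators act on $\cH_T=(\mathbb C^q)^{\otimes kT}$ and
\[
 R_x=\bigotimes_\tau\tilde u_{x,\tau},\qquad S_x=\prod_{\tau\equiv x\ (\mathrm{mod}\ 2)}\tilde V_{\tau,\tau+1}.
\]
Here $\tilde u_{x,\tau}$ is the transpose of $u_{x,\tau}$ if $\tau\equiv x$ mod $2$, and is $u_{x,\tau}$ otherwise.

The $W_x$ are independent unitaries. They commute with the translation $\Pi$ of $\cH_T$ by $k$ sites. Let $\cH_{T,p}$, $p\in\mathbb Z_T$, be the eigenspace of $\Pi$ with eigenvalue $e^{2\pi ip/T}$, with projection $\Lambda_p$ and dimension $d_{T,p}$. We have $\tr\Pi^s=Q^{\gcd(s,T)}$, and for $0<s<T$ the exponent is at most $T/3$ unless $s=T/2$. Therefore
\begin{equation}\label{eq:dim}
 \big|TQ^{-T}d_{T,p}-1\big|\le Q^{-T/2}+TQ^{-2T/3}\le2Q^{-T/2}<\tfrac1{10}.
\end{equation}
In particular $d_{T,p}\ge Q^{T/2}$, and $d_{T,p}<d_{T',p'}$ whenever $T<T'$.

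\begin{lemma}\label{lem:network}
(a) There are non-random operators $\cD_a$ on $\cH_T$, commuting with $\Pi$, such that
\[
 Z_a(T)=\tr(\cD_aW_{\ell+1}\cdots W_L),\qquad \tr(\cD_a\cD_b^\dagger)=Q^T\Tr\cE_{ab}^T .
\]
(b) If $L-\ell>2kT$, then for all $X,Y$ supported in the window,
\[
 q^{-L}\tr\big(YU_a^TXU_b^{-T}\big)=\langle Y\cE_{ab}^T(X)\rangle .
\]
\end{lemma}

\begin{proof}
(a) Cut the network at the legs that join the $D_{a,j}$ to the gates on the bonds $(0,1)$ and $(\ell,\ell+1)$. The inner piece has $kT$ legs on each side, so it is an operator $\cD_a'$ on $\cH_T$. It commutes with $\Pi$ because the drive is periodic. Put $\cD_a=\cD_a'S_\ell$.

The quantity $\tr(\cD_a\cD_b^\dagger)$ joins each cut leg of $\cD_a'$ to the same leg of the complex conjugate of $\cD_b'$. At each boundary gate, joining the legs that leave the window takes a partial trace, and joining the legs that enter it inserts an identity. This is $q$ times the one-site map in $\Delta_j$. There are $kT$ boundary gates, which gives the factor $Q^T$.

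(b) Fold the network, so that each wire carries a one-site operator, and let $\circ=1/\sqrt q$. All wires outside the window begin and end with $\circ$, and these caps account for the factor $q^{-(L-\ell)}$. Some site lies at distance more than $kT$ from the window. The evolving operator acts there as the identity at all times. We may therefore insert $|\circ\rangle\langle\circ|$ on every wire of that column.

Folded rotations fix $\circ$. Because $\tilde V$ is unitary, a folded gate with $\circ\otimes\circ$ on its left legs returns $\circ\otimes\circ$ on its right legs, and conversely. So the cut can be moved toward the window from both sides, one column at a time. At the end each boundary gate has been replaced by $|\circ\rangle\langle\circ|$ on its window site. This is the network of \eqref{eq:channel}.
\end{proof}

For a finite set $\mathcal T$ of positive times, define
\begin{equation}
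 G=\prod_{T\in\mathcal T}\ \prod_{p\in\mathbb Z_T}\SU(\cH_{T,p}).
\end{equation}
Let $I$ be an interval of at most $k$ consecutive sites of the temporal lattice, and let $\SU(I)$ be the special unitary group of those sites. The translates of $I$ by multiples of $k$ are disjoint. Applying the same gate on all of them, for each $T\in\mathcal T$, defines a homomorphism
\begin{equation}
 \phi_I:\SU(I)\to G .
\end{equation}
The determinant on each $\cH_{T,p}$ is one because $\SU(I)$ has no nontrivial characters. Each $W_x$ is a product of such elements, so we regard it as a random element of $G$. The next theorem is the main step of the paper.

\begin{theorem}[Uniform gap]\label{thm:gap}
Assume (H1)--(H3). There is $\gamma>0$, depending only on $q,k,V,\mu$, such that for every $\mathcal T$, every finite-dimensional continuous unitary representation $\rho$ of $G$, and any $N\ge3$ consecutive columns,
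\begin{equation}
 \Big\|\overline{\rho(W_{x+1}\cdots W_{x+N})}-\int_G\rho(g)\,dg\Big\|\le e^{-\gamma N}.
\end{equation}
\end{theorem}

We prove it in Section~\ref{sec:gap}. To apply it, set $c=\min\{\gamma/(4\log Q),\,1/(3k)\}$. Let $F$ be a product of $n$ factors, each equal to some $Z_{a_i}(T_i)$ or its conjugate. Let $\mathbb E_GF$ be its average when $W_{\ell+1}\cdots W_L$ is replaced by a Haar element of $G$.

We can write $F=\tr[\cD\rho(W_{\ell+1}\cdots W_L)]$, where $\rho$ is a tensor product of the spaces $\cH_{T_i}$ and their conjugates, and $\cD$ is the corresponding tensor product of the $\cD_{a_i}$. By Lemma~\ref{lem:network}(a), the trace norm of $\cD_a$ is at most $Q^{T/2}\|\cD_a\|_2\le q^\ell Q^T$. With $\Sigma=T_1+\dots+T_n$, Theorem~\ref{thm:gap} gives
\begin{equation}\label{eq:compare}
 |\overline F-\mathbb E_GF|\le q^{n\ell}Q^{\Sigma}e^{-\gamma(L-\ell)} .
\end{equation}
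The right side is at most $q^{n\ell}Q^{-\Sigma}$ when $\Sigma\le2c(L-\ell)$. Without a defect, \eqref{eq:compare} holds with $\ell=0$ and $\cD_a=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Schur orthogonality gives
\begin{equation}\label{eq:cov}
 \Gamma_{ab}(T):=\mathbb E_G\,Z_a(T)Z_b(T)^*=\sum_p\frac{\tr(\Lambda_p\cD_a\cD_b^\dagger)}{d_{T,p}} .
\end{equation}
By \eqref{eq:dim}, $|d_{T,p}^{-1}-TQ^{-T}|\le3TQ^{-3T/2}$. By Cauchy--Schwarz,
\[
 \sum_p|\tr(\Lambda_p\cD_a\cD_b^\dagger)|\le\|\cD_a\|_2\|\cD_b\|_2\le q^{2\ell}Q^T .
\]
Together with Lemma~\ref{lem:network}(a), this yields
\begin{equation}\label{eq:cov2}
 \big|\Gamma_{ab}(T)-T\Tr\cE_{ab}^T\big|\le3q^{2\ell}TQ^{-T/2}.
\end{equation}
Adding \eqref{eq:compare} with $n=2$ proves \eqref{eq:main}. The formula for $M(T)$ is Lemma~\ref{lem:network}(b) with $X=Y=1$, which applies because $L-\ell\ge3kT$.
\end{proof}

\subsection{Higher Moments}

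A small covariance does not by itself imply independence. Since Theorem~\ref{thm:gap} covers every representation, it also determines the higher moments.

\begin{theorem}\label{thm:moments}
Assume (H1)--(H3).

(a) Without a defect, let $m_T,m_T'$ be integers in $[0,Q^{T/2})$, only finitely many of them nonzero. Then
\[
 \bigg|\overline{\prod_T(\tr U^T)^{m_T}(\tr U^{-T})^{m_T'}}-\delta_{mm'}\prod_TT^{m_T}m_T!\bigg|
 \le Q^{\sum_TT(m_T+m_T')}e^{-\gamma L}.
\]

(b) With defects, let $\zeta_a(T)$ be centered, circularly symmetric, jointly Gaussian variables with
\[
 \mathbb E\,\zeta_a(T)\zeta_b(T')^*=\delta_{TT'}\Tr\cE_{ab}^T .
\]
Take a product of $n$ factors $Z_{a_i}(T_i)/\sqrt{T_i}$ or their conjugates, with $\sum_iT_i\le2c(L-\ell)$. Its average differs from the corresponding moment of the $\zeta$'s by at most $CQ^{-\min_iT_i/2}$, where $C$ depends only on $n,q,k,\ell$.
\end{theorem}

Part (a) is the Diaconis--Shahshahani formula for random unitary matrices \cite{DS}, here for a local spin chain. It contains \eqref{eq:ramp}. The covariance in (b) is positive semidefinite by Lemma~\ref{lem:network}(a).

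\begin{proof}
We first reduce from $\SU(d)$ to $\mathrm U(d)$. Consider a polynomial homogeneous of degree $m<d$ in $g$ and of degree $m'<d$ in $g^*$. If $m=m'$ it is invariant under phases, so its two Haar averages agree. If $m\ne m'$ both vanish, by averaging over the center.

(a) For $m,m'<d$, the Haar average of $(\tr g)^m(\tr g^\dagger)^{m'}$ is $\delta_{mm'}m!$, as for a standard complex Gaussian \cite{DS}. Under $\mathbb E_G$, the trace on $\cH_T$ is a sum of $T$ independent such traces, and different times are independent. The claim follows from $d_{T,p}\ge Q^{T/2}$ and \eqref{eq:compare}.

(b) We use the Weingarten formula \cite{CS} in the following form. The polynomials in the entries of a $d\times d$ matrix split into irreducible spaces under left and right multiplication, labeled by Young diagrams $\nu$. These spaces are orthogonal both for Haar measure on $\mathrm U(d)$ and for independent complex Gaussian entries of variance $1/d$. On the space $\nu$,
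\[
 \|f\|^2_{\rm Haar}=\|f\|^2_{\rm Gauss}\prod_{(i,j)\in\nu}\Big(1+\frac{j-i}d\Big)^{-1}.
\]
Let $d_*=Q^{\min_iT_i/2}$, and first suppose $d_*\ge2n$. Apply this identity in every block $\cH_{T,p}$. For polynomials $f,f'$ of total degree at most $n$, the two inner products then differ by at most $C_nd_*^{-1}\|f\|_{\rm Gauss}\|f'\|_{\rm Gauss}$.

With Gaussian entries, the traces $\tr(\cD_ag)$ are jointly Gaussian with covariance $\delta_{TT'}\Gamma_{ab}(T)$. By \eqref{eq:cov2} the ratios $\Gamma_{ab}(T)/T$ are bounded, and so are the Gaussian norms of our normalized products. Wick's formula, \eqref{eq:cov2} and \eqref{eq:compare} now give the claim.

If $d_*<2n$, it suffices to bound the moment by a constant. The previous case bounds $\mathbb E_G|Z_a(T)/\sqrt T|^{2n}$ when $Q^{T/2}\ge4n$. For the finitely many other $T$, use $|\tr(\cD_ag)|\le q^\ell Q^T$. H\"older's inequality and \eqref{eq:compare} finish the proof.
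\end{proof}

\subsection{Weak Defects and the Golden Rule}

\begin{corollary}\label{cor:weak}
Assume (H1)--(H3). Let defect $2$ be relaxing, and let $U_1=U_2e^{i\epsilon O}$ with $O$ Hermitian and supported in the window. There are $\eta>0$ and analytic functions $\lambda(\epsilon)$, $m(\epsilon)$, with $m(0)=1$, such that for small $\epsilon$ and all $1\le T\le c(L-\ell)$,
\begin{equation}
 \LSFF(T)=Te^{i\lambda T}\big(1+\mathcal O(e^{-\eta T})\big),\qquad
 M(T)=m\,e^{i\lambda T}\big(1+\mathcal O(e^{-\eta T})\big).
\end{equation}
The constants are independent of $\epsilon$, $T$ and $L$. With $O_0=O-\langle O\rangle$,
\begin{equation}\label{eq:golden}
 \lambda=\epsilon\langle O\rangle+\frac{i\epsilon^2}2\sum_{t\in\mathbb Z}\big\langle O_0\,\cE_{22}^{|t|}(O_0)\big\rangle+\mathcal O(\epsilon^3).
\end{equation}
\end{corollary}

By Lemma~\ref{lem:network}(b), the summand is the autocorrelation function of $O_0$ in the infinite chain. So \eqref{eq:golden} is the rate proposed in \cite{WS}, written in discrete time.

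\begin{proof}
Here $\cE_{12}(X)=\cE_{22}(e^{i\epsilon O}X)$. At $\epsilon=0$ the eigenvalue $1$ is simple, with left and right eigenvector $1$. Choose $r<1$ larger than $Q^{-1/2}$ and larger than the moduli of the other eigenvalues. For small $\epsilon$, analytic perturbation theory gives
\[
 \cE_{12}^T=e^{i\lambda T}\mathcal P_\epsilon+\mathcal O(r^T),
\]
where $\mathcal P_\epsilon$ is a rank-one spectral projection and $|e^{i\lambda}|\ge\sqrt r$. Theorem~\ref{thm:main} gives both asymptotic formulas, with $m=\langle\mathcal P_\epsilon(1)\rangle$. The second-order expansion of the eigenvalue is
\[
 e^{i\lambda}=e^{i\epsilon\langle O\rangle}\Big(1-\frac{\epsilon^2}2\langle O_0^2\rangle-\epsilon^2\sum_{t\ge1}\langle O_0\cE_{22}^t(O_0)\rangle+\mathcal O(\epsilon^3)\Big),
\]
which is \eqref{eq:golden}.
\end{proof}

The simplest example is an extra rotation $e^{i\epsilon\sigma^z}$ on one qubit, once per period. For any $\epsilon$, Theorem~\ref{thm:main} with $\ell=1$ gives $M(T)=\cos^T\epsilon$ and $\LSFF(T)=T\cos^T\epsilon+\mathcal O(TQ^{-T/2})$.

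For strong defects the two rates need not agree. Take a relaxing defect $2$ with $\ell=3$, and let $X$ be a traceless unitary on the middle site. Then $U_1=XU_2X^\dagger$ is again a circuit with a defect. The spectra coincide, so $\LSFF(T)/T\to1$ in the range of Theorem~\ref{thm:main}. In contrast, $M(T)=\langle X\cE_{22}^T(X^\dagger)\rangle\to0$.

\subsection{When Is One Defect Enough?}

A local change of basis, together with a phase, is the only way for two relaxing defects to stay correlated.

\begin{corollary}\label{cor:dichotomy}
Assume (H1)--(H3), and fix two relaxing defects. Exactly one of the following holds.
\begin{itemize}
\item[(i)] There are a phase $\theta$ and a unitary $X$ on the window such that $U_1=e^{i\theta}XU_2X^\dagger$ for every realization of the disorder.
\item[(ii)] There are $C,\eta>0$, independent of $L$, such that $|\LSFF(T)|\le CTe^{-\eta T}$ for $T\le c(L-\ell)$. Moreover, as $T\to\infty$ with $T/L\to0$, the pair $(Z_1(T),Z_2(T))/\sqrt T$ converges in law to two independent standard complex Gaussians.
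\end{itemize}
\end{corollary}

\begin{proof}
The cases exclude each other, since (i) forces $|Z_1|=|Z_2|$. If $\cE_{12}$ has spectral radius less than one, then $\Tr\cE_{12}^T$ decays exponentially while $\Tr\cE_{aa}^T\to1$. Theorems~\ref{thm:main} and \ref{thm:moments}(b) and the method of moments give (ii).

Otherwise $\cE_{12}(X)=e^{i\theta}X$ for some $X\ne0$. Put $X_0=X$ and $X_j=\cE_{12}^{(j)}(X_{j-1})$. No step can decrease the Hilbert--Schmidt norm, so every projection $\Delta_j$ fixes its argument. Thus $X_j=D_{1,j}X_{j-1}D_{2,j}^\dagger$, and $X_j$ acts as the identity on the sites that layer $j$ couples to the outside. It therefore commutes with the gates of that layer, and $U_1XU_2^\dagger=e^{i\theta}X$.

The operator $X_jX_j^\dagger$ acts as the identity on the same sites, so $\cE_{11}(XX^\dagger)=XX^\dagger$. Since defect $1$ is relaxing, $XX^\dagger$ is a multiple of $1$. Rescaling $X$ gives (i).
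\end{proof}

\section{The Spectral Gap for Periodic Circuits}\label{sec:gap}

The product $W_1\cdots W_L$ is a random circuit on $kT$ sites, but each gate is repeated $T$ times. Even the second moment of the circuit therefore involves moments of order $2T$ of each gate. We need estimates that hold in all representations of the gate groups. Once we have them, periodicity helps: the circuit is generated by three fixed compact groups, and any two of them generate a compact group that does not depend on $T$.

\subsection{Quick Review of Projections and Generating Sets}

We use four standard facts.
\begin{itemize}
\item[(F1)] Let $P,P'$ be orthogonal projections, and let $P\wedge P'$ project onto the intersection of their ranges. If $\|PP'-P\wedge P'\|\le\varepsilon$, then $h=1-P$ and $h'=1-P'$ satisfy $hh'+h'h\ge-\varepsilon(h+h')$ \cite[Lemma 6.3]{FNW}.
\item[(F2)] Suppose the Lie algebras of finitely many compact connected subgroups generate that of a compact connected Lie group. Then every group element is a product of a bounded number of elements of the subgroups. Indeed, the subgroups generate the group, some finite product of them has interior by Baire's theorem, and compactness gives the bound.
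\item[(F3)] On a connected graph of qudits, the traceless two-site operators on the edges generate the Lie algebra of all traceless operators \cite{BB}.
\item[(F4)] The local algebra $\mathfrak{su}(q)\oplus\mathfrak{su}(q)$ is a maximal subalgebra of $\mathfrak{su}(q^2)$. The only unitaries that normalize it are $u\otimes u'$ and $(u\otimes u')\,\mathrm{SWAP}$ \cite{BB}.
\end{itemize}

\subsection{Gluing Two Unitary Groups}

\begin{lemma}\label{lem:glue}
Let $A,B,C$ be Hilbert spaces of dimensions $d_A,d_B,d_C\ge2$, with $d_Ad_B\ge27$. In any finite-dimensional unitary representation of $\SU(A\otimes B\otimes C)$, let $P_{AB}$, $P_{BC}$ and $P_{ABC}$ project onto the vectors invariant under the special unitary group of the indicated factors. Then
\begin{equation}
 \|P_{AB}P_{BC}-P_{ABC}\|^2\le\frac{13}{d_B^2-1}.
\end{equation}
\end{lemma}

The idea is that, on vectors invariant under $\SU(AB)\times\SU(C)$, the Casimir operator of $\SU(BC)$ is close to a fixed positive multiple of the full Casimir operator. Such vectors have little overlap with its kernel.

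\begin{proof}
Write $n=d_Ad_B$ and $d=nd_C$. It suffices to work in a nontrivial irreducible representation and bound $|\langle\zeta,\xi\rangle|$, where $\xi$ is invariant under $\SU(AB)$, $\zeta$ is invariant under $\SU(BC)$, and both have norm at most one. Averaging $\xi$ over $\SU(C)$ preserves its invariance and does not change $\langle\zeta,\xi\rangle$. So assume that $\xi$ is also invariant under $\SU(C)$.

Let $J$ be the representation of the traceless matrices, so that $[J(X),J(Y)]=J([X,Y])$ and $J(X)^\dagger=J(X^\dagger)$. The sum of $J(X)^2$ over a Hermitian basis, orthonormal for $\tr XY$, is a scalar $\Omega$. Its smallest nonzero value is attained in the defining representation, so
\begin{equation}\label{eq:casimir}
 \Omega\ge d-1/d .
\end{equation}
Choose orthonormal Hermitian bases $E_\alpha$ and $F_i$ of the traceless matrices on $A\otimes B$ and on $C$. Let the first $d_B^2-1$ of the $E_\alpha$ act on $B$ alone, and put $J_{\alpha i}=J(E_\alpha\otimes F_i)$. The invariance properties give
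\begin{equation}\label{eq:inv}
 \sum_{\alpha,i}J_{\alpha i}^2\,\xi=\Omega\xi,\qquad J_{\alpha i}\zeta=0\quad\text{for }\alpha\le d_B^2-1 .
\end{equation}
Define an $\SU(n)$-equivariant linear map on $\fsl(n)\otimes\fsl(n)$ by
\[
 \Phi(E_\alpha\otimes E_\beta)=\sum_iJ_{\alpha i}J_{\beta i}\,\xi .
\]

\emph{Step 1: the size of $\Phi$.} Let $v_{\beta i}=J_{\beta i}\xi$, so that $\sum\|v_{\beta i}\|^2\le\Omega$. Commuting one pair of operators gives
\begin{equation}\label{eq:HS}
 \|\Phi\|_2^2=\sum_{\alpha,\beta,i,j}\langle J_{\alpha i}v_{\beta j},J_{\alpha j}v_{\beta i}\rangle
 +\sum_{\alpha,\beta,i,j}\langle v_{\beta j},[J_{\alpha j},J_{\alpha i}]v_{\beta i}\rangle .
\end{equation}
By Cauchy--Schwarz and $\sum J_{\alpha i}^2\le\Omega$, the first sum is at most $\sum\|J_{\alpha i}v_{\beta j}\|^2\le\Omega^2$. For the second sum we use
\[
 \sum_\alpha E_\alpha^2=(n-1/n)1,\qquad \sum_i[[F_j,F_i],F_i]=2d_CF_j .
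\]
The first identity gives $\sum_\alpha[J_{\alpha j},J_{\alpha i}]=(n-1/n)J(1\otimes[F_j,F_i])$. This operator annihilates $\xi$, so it acts on $v_{\beta i}$ through a commutator. The second identity then gives
\[
 \sum_{\alpha,i}[J_{\alpha j},J_{\alpha i}]v_{\beta i}=2d_C(n-1/n)\,v_{\beta j}.
\]
By \eqref{eq:casimir}, $d_C(n-1/n)\le\Omega$. The second sum in \eqref{eq:HS} is thus at most $2\Omega^2$, and
\begin{equation}\label{eq:HS2}
 \|\Phi\|_2^2\le3\Omega^2 .
\end{equation}

\emph{Step 2: a test tensor.} Let $\kappa=(d_B^2-1)/(n^2-1)$ and
\[
 \Theta=\sum_{\alpha\le d_B^2-1}E_\alpha\otimes E_\alpha-\kappa\sum_\alpha E_\alpha\otimes E_\alpha .
\]
Then $\|\Theta\|^2\le d_B^2-1$, and \eqref{eq:inv} gives
\begin{equation}\label{eq:test}
 \langle\zeta,\Phi(\Theta)\rangle=-\kappa\,\Omega\,\langle\zeta,\xi\rangle .
\end{equation}
The symmetric square of $\fsl(n)$ is the sum of four inequivalent irreducible representations. They are the trivial one, the adjoint one, and two of dimensions
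\[
 \tfrac14n^2(n-1)(n+3)\qquad\text{and}\qquad\tfrac14n^2(n+1)(n-3).
\]
The choice of $\kappa$ removes the trivial component of $\Theta$. Its adjoint component also vanishes, because $\Theta$ is invariant under $\SU(A)\times\SU(B)$ and no nonzero traceless matrix is.

By Schur's lemma, the restriction of $\Phi$ to the symmetric square sends the four summands to orthogonal spaces and is a multiple of an isometry on each. The square of that multiple is at most $\|\Phi\|_2^2$ divided by the dimension of the summand. With \eqref{eq:HS2},
\[
 \|\Phi(\Theta)\|^2\le\frac{12\,\Omega^2(d_B^2-1)}{n^2(n+1)(n-3)} .
\]
Inserting this in \eqref{eq:test} and using $n\ge27$,
\[
 |\langle\zeta,\xi\rangle|^2\le\frac{12}{d_B^2-1}\,\frac{(n^2-1)^2}{n^2(n+1)(n-3)}
 \le\frac{12}{d_B^2-1}\,\frac{n-1}{n-3}\le\frac{13}{d_B^2-1}.\qedhere
\]
\end{proof}

\subsection{Moving on to the Periodic Chain}

By (H3), one period of the temporal lattice splits into consecutive blocks $A,B,C$, each of dimension at least $8$. Let $A',B'$ be the corresponding blocks of the next period. Given a representation $\rho$ of $G$, let $P_1,P_2,P_3$ project onto the vectors invariant under the images of $\phi_{AB}$, $\phi_{BC}$ and $\phi_{CA'}$. Their common range is identified by the following statement, proved in Appendix~\ref{app:generation}.

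\begin{proposition}\label{prop:generation}
The Lie algebras of the groups $\phi_I(\SU(I))$ with $|I|=2$ generate the Lie algebra of $G$.
\end{proposition}

\begin{proposition}\label{prop:triangle}
If $\rho$ has no nonzero $G$-invariant vector, then $\sum_{i=1}^3(1-P_i)\ge\frac1{11}$.
\end{proposition}

\begin{proof}
Each of the intervals $ABC$, $BCA'$ and $CA'B'$ has exactly $k$ sites. So $\rho\circ\phi_I$ is a representation of $\SU(I)$ for each of them. Periodicity also gives $\phi_{A'B'}=\phi_{AB}$. Lemma~\ref{lem:glue} therefore applies to all three pairs, and for $i\ne j$,
\[
 \|P_iP_j-P_i\wedge P_j\|\le\sqrt{13/63}<\tfrac5{11}.
\]
Here the projection $P_{ABC}$ of the lemma equals $P_i\wedge P_j$, because the bound is less than one. Let $h_i=1-P_i$ and $H=h_1+h_2+h_3$. By (F1),
\[
 H^2=H+\sum_{i<j}(h_ih_j+h_jh_i)\ge H-\tfrac{10}{11}H=\tfrac1{11}H .
\]
Thus $H$ has no spectrum in $(0,\frac1{11})$. Every nearest-neighbor bond lies in a translate of $AB$, $BC$ or $CA'$. By Proposition~\ref{prop:generation}, a vector in the kernel of $H$ is $G$-invariant, and hence zero.
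\end{proof}

\subsection{Coupling In the Disorder}

The gates of our circuit are fixed, and only the one-site rotations are random. It remains to show that this is enough randomness.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $\rho$ has no nonzero invariant vector. Let $K=\SU(q)^k$ act by periodic one-site rotations, and let $P_K$ project onto its invariant vectors. Put $\mathsf R_x=\overline{\rho(R_x)}$ and $\mathsf S_x=\rho(S_x)$.

By (H2), the law of $R_x$ comes from one of two fixed densities on $K$, according to the parity of $x$. In a nontrivial irreducible representation of $K$, the average over such a density has norm less than one. Otherwise a unit vector would have the same image under a set of positive measure, and would be fixed by an open subgroup of the connected group $K$. These norms tend to zero by the Riemann--Lebesgue lemma, so their supremum $\vartheta$ is less than one. Consequently, for every vector $\psi$,
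\begin{equation}\label{eq:loss}
 \|\psi\|^2-\|\mathsf R_x\psi\|^2\ge(1-\vartheta^2)\|(1-P_K)\psi\|^2 .
\end{equation}

Consider three consecutive columns, labeled $1,2,3$. For a unit vector $\psi_3$, set
\[
 \psi_2=\mathsf S_2\mathsf R_3\psi_3,\qquad\psi_1=\mathsf S_1\mathsf R_2\psi_2,\qquad\delta^2=1-\|\mathsf R_1\psi_1\|^2 .
\]
With $\delta'=\delta/\sqrt{1-\vartheta^2}$, equation \eqref{eq:loss} gives $\|(1-P_K)\psi_i\|\le\delta'$, and hence $\|\mathsf R_i\psi_i-\psi_i\|\le2\delta'$. The three vectors $\psi_2$, $\mathsf S_2^{-1}\psi_2$ and $\mathsf S_1\psi_2$ therefore lie within $3\delta'$ of the range of $P_K$. So every element of
\[
 K,\qquad S_2KS_2^{-1},\qquad S_1^{-1}KS_1
\]
moves $\psi_2$ by at most $6\delta'$.

Every bond $I$ of the temporal lattice carries a gate of $S_1$ or of $S_2$. On that bond, the three groups contain the local group $\SU(q)\otimes\SU(q)$ and its conjugate by $\tilde V$ or $\tilde V^{-1}$. The gate $\tilde V$ is not a product, since then $V$ would have rank one. It is not a product times SWAP, since then $V$ would have that form too. By (F4) and (F2), every element of $\SU(I)$ is a product of boundedly many elements of these two subgroups. By (F3) and (F2), every element of $\SU(AB)$, $\SU(BC)$ or $\SU(CA')$ is in turn a product of boundedly many nearest-neighbor gates.

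These factorizations take place in fixed groups, so their lengths depend only on $q,k,V$. Averaging over the three block groups gives $\|(1-P_i)\psi_2\|\le C_0\delta$, with $C_0$ depending only on $q,k,V,\mu$. Proposition~\ref{prop:triangle} now yields
\[
 \frac{1-\delta^2}{11}\le\frac{\|\psi_2\|^2}{11}\le3C_0^2\delta^2 .
\]
Hence $\delta^2\ge\delta_0^2:=(1+33C_0^2)^{-1}$. The average of $\rho$ over any three consecutive columns thus has norm at most $(1-\delta_0^2)^{1/2}$. The columns are independent, and $\lfloor N/3\rfloor\ge N/5$ for $N\ge3$. The theorem follows with $\gamma=-\frac1{10}\log(1-\delta_0^2)$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

For dual-unitary chains satisfying (H1)--(H3), we have shown that the evolution in the space direction approaches Haar measure in each momentum sector at a rate independent of the time. The ramp, its Gaussian fluctuations and the formula for the LSFF all follow from this fact. A weak perturbation of a relaxing defect damps the ramp at exactly the rate of the echo. A strong one can separate the two rates, because only the LSFF is unchanged by a local change of basis.

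The times we reach are linear in $L$, with a constant that we have not estimated, while the Heisenberg time is $q^L$. Our independence statement therefore concerns Fourier modes of the density of states with $1\ll T\ll L$, and says nothing about individual levels. Going further would require removing the factor $Q^\Sigma$ from \eqref{eq:compare}.

The proof also leaves open the qubit circuits with fewer than ten layers, and the case of time reversal symmetry, where the temporal lattice has an extra reflection. Finally, the bulk must be dual-unitary, and it carries no conserved density. The hydrodynamic predictions of \cite{WS} remain to be proved at fixed local dimension.

\appendix
\section{More Details on Translation-Invariant Gates}\label{app:generation}

Here we prove Proposition~\ref{prop:generation}. Short-range translation-invariant Hamiltonians are known not to generate all translation-invariant unitaries \cite{KWC,ZZKS}. We need only those with determinant one in each momentum sector. Our use of one track to control the others is borrowed from the theory of reversible cellular automata \cite{Salo}.

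First fix a single $T$. The case $T=1$ is (F3), so let $T\ge2$. For an operator $X$ on $\cH_T$ write
\[
 \widehat X=\sum_{t=0}^{T-1}\Pi^tX\Pi^{-t}.
\]
Let $\fg$ be the complex Lie algebra generated by the $\widehat h$, with $h$ traceless and supported on two adjacent sites. It is closed under adjoints and contained in $\bigoplus_p\fsl(\cH_{T,p})$. We must show equality.

\emph{Track} $j$ consists of the $T$ sites congruent to $j$ modulo $k$. There are $k\ge4$ tracks. A word is a computational basis configuration. A word on one track is \emph{aperiodic} if its $T$ translates are distinct.

\medskip\noindent\emph{Step 1: distant pairs.} We claim that $\widehat h\in\fg$ whenever $h$ is traceless and supported on two sites $x<y$ of different tracks. Up to a phase, the periodically repeated swap of $y-1$ and $y$ is the exponential of an element of $\fg$. Conjugation by it therefore preserves $\fg$. If $y-x\ge2$, it reduces the distance by one, or by two when $x\equiv y-1$ mod $k$. In the latter case $y-x\ge k+1$, so the order of the sites is kept. They stay on different tracks, and induction reduces the claim to adjacent sites.

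\medskip\noindent\emph{Step 2: addressing single sites.} Fix a track $j$ and a site $x$ outside it. Consider the diagonal operators $f$ on track $j$ such that $\widehat{fY_x}\in\fg$ for all $Y\in\fsl(q)$. By Step 1 they include all functions of one letter. They form an algebra, because
\[
 \big[\widehat{fY_x},\widehat{f'Y'_x}\big]=\widehat{ff'[Y,Y']_x}
\]
and commutators span $\fsl(q)$. So they include every diagonal $f$.

Now let $w$ be an aperiodic word on track $j$. The translates of $|w\rangle\langle w|$ are mutually orthogonal projections. Hence $Y\mapsto\widehat{|w\rangle\langle w|\otimes Y}$ is an algebra homomorphism on the operators $Y$ of the other tracks. Let $\mathfrak k$ be the preimage of $\fg$. We have just seen that it contains all traceless one-site operators.

The Lie algebra $\mathfrak k$ is normalized by $\widehat{Y'_xY''_y}\in\fg$, where $Y',Y''$ are traceless and $x,y$ lie on two different tracks other than $j$. The commutator of this operator with $Y_x$ is $[Y',Y]_xY''_y$. So $\mathfrak k$ contains the traceless two-site operators on all such pairs. These pairs form a connected graph, and by (F3) $\mathfrak k$ contains every traceless operator.

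For words $u,v$ on the whole ring, write $e_{uv}=\widehat{|u\rangle\langle v|}$. We have proved that
\begin{equation}\label{eq:units}
 e_{uv}\in\fg\quad\text{if }u\ne v\text{ carry the same aperiodic word on some track.}
\end{equation}

\medskip\noindent\emph{Step 3: separating the momenta.} Call a word \emph{good} if it is aperiodic on track $1$. For good words $u,v,z$, with $z$ not a translate of $u$, we have $[e_{uv},e_{vz}]=e_{uz}$.

Let $u,v$ be good and not translates of each other. We claim that $e_{uv}\in\fg$. By \eqref{eq:units} we may assume that they differ on track $1$. Choose $u',v'$ that agree with $u,v$ respectively on track $1$, and with each other on all other tracks. Take their track $2$ to be aperiodic. Take their track $3$ not to be a translate of track $3$ of $u$ or of $v$, which is possible because a track has at least three translation orbits. By \eqref{eq:units}, $\fg$ contains $e_{uu'}$, $e_{u'v'}$ and $e_{v'v}$. It therefore contains
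\[
 \big[[e_{uu'},e_{u'v'}],e_{v'v}\big]=e_{uv}.
\]

The same holds with $u$ replaced by any translate. A Fourier transform over these translates shows that
\[
 \Lambda_pe_{uv}=T\Lambda_p|u\rangle\langle v|\Lambda_p\in\fg .
\]
As $u$ runs over representatives of the good orbits, the vectors $\sqrt T\Lambda_p|u\rangle$ are orthonormal. Call their span $\cS_p\subset\cH_{T,p}$. Then $\dim\cS_p\ge3$ and $\fsl(\cS_p)\subset\fg$, where operators on a subspace are extended by zero.

\medskip\noindent\emph{Step 4: the remaining words.} Let $\cS$ be a maximal subspace with $\cS_p\subset\cS\subset\cH_{T,p}$ and $\fsl(\cS)\subset\fg$. We first show that $\cS$ is $\fg$-invariant. Under commutators with $\fsl(\cS)$, the block of operators from $\cS$ to $\cS^\perp$ is a full isotypic component of $\mathrm{End}(\cH_T)$, since $\dim\cS\ge3$. If an element of $\fg$ had a nonzero such block, $\fg$ would contain $|z\rangle\langle s|$ for all $s\in\cS$ and some nonzero $z\in\cH_{T,p}\cap\cS^\perp$. These operators and their adjoints generate $\fsl(\cS\oplus\mathbb Cz)$, contradicting maximality.

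It follows that $\mathcal N=\cH_{T,p}\cap\cS^\perp$ is also $\fg$-invariant. Its vectors are combinations of words that are periodic on track $1$. For $Y\in\fsl(q)$ define
\[
 Y(r)=\sum_{t=0}^{T-1}e^{2\pi irt/T}Y_{1+kt},\qquad\text{so that}\qquad[Y(r),Y'(r')]=[Y,Y'](r+r').
\]
If $Y$ is diagonal, then $Y(1)$ annihilates every word that is periodic on track $1$, and so it annihilates $\mathcal N$. Each $Y'(0)$ lies in $\fg$ and preserves $\mathcal N$. The set of $Y$ with $Y(1)\mathcal N=0$ is therefore a nonzero ideal, and equals $\fsl(q)$.

Taking commutators, $Y(r)\mathcal N=0$ for all $Y$ and all $r=1,\dots,T$. By Fourier inversion, every traceless operator on the single site $1$ annihilates $\mathcal N$. Some of these are invertible, so $\mathcal N=0$. This proves $\fg=\bigoplus_p\fsl(\cH_{T,p})$.

\medskip\noindent\emph{Step 5: several times.} For a finite set $\mathcal T$, the generated algebra maps onto $\bigoplus_p\fsl(\cH_{T,p})$ for each $T\in\mathcal T$. By \eqref{eq:dim}, the algebras for different $T$ have no isomorphic simple factors. Goursat's lemma, applied inductively, shows that the generated algebra is their direct sum. \qed

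\end{document}
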